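\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\lsi}{\lambda_{\mathrm{LSI}}}

\title{A Short Proof of Exponential Convergence\\ for Hybrid Stochastic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Engquist, Ren and Yang that their hybrid sampling dynamics, obtained as a sharp-interface limit, converges exponentially fast in relative entropy to the Gibbs distribution. The compactness argument of the original proof is replaced by one computation, the time derivative of the Hellinger distance between the regularized and the hybrid solutions. We obtain the same rate under weaker hypotheses, for every initial density of finite relative entropy. The computation also shows that the regularization error is at most of first order in the width of the transition layer, uniformly in time.
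\end{abstract}

\section{Introduction}
\label{SEC:Intro}

Many problems in statistics and molecular simulation require samples from a Gibbs density
\[
\pi(\bx)=Z^{-1}e^{-F(\bx)/\eps},\qquad Z:=\int_\Omega e^{-F(\bx)/\eps}\md\bx,
\]
where $F$ is a potential on $\Omega\subseteq\bbR^d$ and $\eps>0$. The overdamped Langevin diffusion leaves $\pi$ invariant, but it moves slowly between the wells of $F$ when $\eps$ is small. One remedy is to let the diffusion coefficient depend on the position; see, for instance,~\cite{ERY24,LPRSS}. Engquist, Ren and Yang~\cite{ERY} recently proposed a hybrid version of this idea, which runs a drift-free diffusion where $F$ is below a level $F_0$ and the Langevin diffusion elsewhere.

The main theorem of~\cite{ERY}, which concludes Section~3.3 there, concerns the limit $\rho$ of the densities $\rho_\delta$ obtained by smoothing the switch over a layer of width $\delta$. It states that if $\pi$ satisfies a logarithmic Sobolev inequality with constant $\lsi$, then
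\[
\KL(\rho(t)\|\pi)\le e^{-2a_{\min}\lsi t}\,\KL(\rho_0\|\pi)\qquad\text{for every } t\ge0,
\]
where $a_{\min}$ is an explicit lower bound for the diffusion coefficient. Most of the proof is spent on the limit $\delta\to0$. It uses classical parabolic solvability, a De~Giorgi--Nash--Moser bound, uniform $H^1$ and $H^{-1}$ estimates, the Aubin--Lions lemma, a moment bound, and the Dunford--Pettis theorem.

In this note, we prove the theorem, including the sharp-interface limit, without any of these tools. The hybrid and the regularized equations are both of the form $\partial_t\rho=\nabla\cdot(c\,\pi\nabla(\rho/\pi))$, and their coefficients $c$ are uniformly close. The spectral theorem solves both. The growth of the squared Hellinger distance between the two solutions is controlled by their entropy dissipations, and each of these has time integral at most $\KL(\rho_0\|\pi)$. This gives
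\[
\sup_{t\ge0}\|\rho_\delta(t)-\rho(t)\|_{L^1(\Omega)}\le \sinh\Big(\frac{L\delta}{4\eps}\Big)\sqrt{8\,\KL(\rho_0\|\pi)},
\]
with $L$ a Lipschitz constant of $F$ near the interface, so there is no subsequence to extract. We need no smoothness of the interface or of $\rho_0$, and no global bound on $\nabla F$. The last point matters on $\bbR^d$; see Remark~\ref{REM:Whole Space}.

Several ingredients are classical. The construction of solutions belongs to the theory of Dirichlet forms~\cite{FOT}, and the step from a logarithmic Sobolev inequality to entropy decay is the usual one~\cite{BE,BGL}, which~\cite{ERY} applies to $\rho_\delta$. It is also well known that the Hellinger distance decreases along a single Markov semigroup; see~\cite{LS} and references therein. The closest precedents for our comparison of two equations are the estimates of Bogachev, R\"ockner and Shaposhnikov~\cite{BRS}, based on the relative entropy of one solution with respect to the other, and the bounds of Chen, Qian, Hu and Zheng~\cite{CQHZ} for divergence-form semigroups on $\bbR^d$. Our contribution is the observation that, when the two equations share their equilibrium, the Hellinger version of the comparison closes using entropy dissipation alone (Lemma~\ref{LMMA:Hellinger}).

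The rest of the note has three parts. Section~\ref{SEC:Setup} recalls the two dynamics and constructs their solutions. Section~\ref{SEC:Main} proves the comparison estimate, the sharp-interface limit, and the exponential rate. Section~\ref{SEC:Concl} contains some final comments.

\section{Hybrid dynamics and its regularization}
\label{SEC:Setup}

We recall the setting of~\cite{ERY} and write the two Fokker--Planck equations in a common form.

\subsection{Sharp-interface dynamics}

The state space $\Omega$ is either a bounded domain with $C^2$ boundary (Case~I) or $\bbR^d$ (Case~II). Fix $F_0\in\bbR$, and let $\Gamma:=\{F=F_0\}$ and $\Omega_-:=\{F<F_0\}$. Our standing assumption is the following.
\begin{itemize}
\item[\bf (F)] $F$ is bounded below and Lipschitz on bounded subsets of $\Omega$, $Z<\infty$, and there is a constant $L$ such that $|F(\bx)-F_0|\le L\,\dist(\bx,\Gamma)$ whenever $\dist(\bx,\Gamma)\le1$.
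\end{itemize}
The last condition is automatic if $\Gamma$ is bounded or if $F$ is Lipschitz on $\Omega$. The potentials of~\cite{ERY} are bounded below, have bounded gradient and have $Z<\infty$, so they satisfy (F).

The hybrid dynamics $\mathrm{d}X_t=b(X_t)\md t+\sqrt{2a(X_t)}\md W_t$, reflected at $\partial\Omega$ in Case~I, has coefficients
\[
(a,b):=\begin{cases}
\big(\eps e^{(F-F_0)/\eps},\,0\big)&\text{in }\Omega_-,\\
(\eps,\,-\nabla F)&\text{in }\Omega\setminus\Omega_-.
\end{cases}
\]
As in~\cite{ERY}, its Fokker--Planck equation, with the transmission and no-flux conditions, is understood as follows.

\begin{definition}\label{DEF:Solution}
A nonnegative $\rho\in L^\infty((0,T);L^1(\Omega))$ is a \emph{distributional solution} of the hybrid problem with initial datum $\rho_0$ if
\begin{equation}\label{EQ:Distributional}
\int_\Omega\rho_0\,\varphi(0,\cdot)\md\bx+\int_0^T\!\!\int_\Omega\rho\,\big(\partial_t\varphi+a\Delta\varphi+b\cdot\nabla\varphi\big)\md\bx\md t=0
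\end{equation}
for all test functions $\varphi$. In Case~I, these are the $\varphi\in C^\infty([0,T]\times\overline\Omega)$ with $\varphi(T,\cdot)=0$ and $\partial_n\varphi=0$ on $\partial\Omega$. In Case~II, they are the $\varphi\in C_c^\infty([0,T)\times\bbR^d)$.
\end{definition}

\subsection{Diffuse-interface dynamics}

Let $\chi:\bbR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Let $s$ be the signed distance to $\Gamma$, negative in $\Omega_-$. For $0<\delta\le1$, the regularized coefficients of~\cite{ERY} are
\[
a_\delta:=\chi(s/\delta)\,\eps e^{(F-F_0)/\eps}+\big(1-\chi(s/\delta)\big)\,\eps,
\qquad b_\delta:=\nabla a_\delta-\frac{a_\delta}{\eps}\nabla F.
\]
The regularized equation, with zero flux through $\partial\Omega$ in Case~I, is
\begin{equation}\label{EQ:FP Regularized}
\partial_t\rho_\delta=\Delta(a_\delta\rho_\delta)-\nabla\cdot(b_\delta\rho_\delta)=\nabla\cdot\Big(a_\delta\pi\nabla\frac{\rho_\delta}{\pi}\Big).
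\end{equation}

\begin{lemma}\label{LMMA:Coeff}
Let $a_{\min}:=\eps\min\{1,e^{(\inf F-F_0)/\eps}\}$. Then:
\begin{enumerate}
\item[(i)] $a$ and $a_\delta$ are bounded, both are at least $a_{\min}$, and $|\log(a_\delta/a)|\le L\delta/\eps$;
\item[(ii)] $a\pi$ is Lipschitz on bounded sets, and $\nabla(a\pi)=b\pi$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Both $a$ and $a_\delta$ lie between $\eps$ and $\eps e^{(F-F_0)/\eps}$. This gives the lower bound and $|\log(a_\delta/a)|\le|F-F_0|/\eps$. Now $a_\delta=a$ where $|s|\ge\delta$, and $|F-F_0|\le L\delta$ elsewhere. Boundedness follows since $a\le\eps$.

(ii) Differentiate $a\pi=\eps Z^{-1}e^{-\max\{F,F_0\}/\eps}$, recalling that $\nabla F=0$ a.e.\ on $\{F=F_0\}$.
\end{proof}

\subsection{Construction and basic properties of solutions}

Write $\mathrm{d}\mu=\pi\md\bx$, let $\|\cdot\|_p$ be the norm of $L^p(\mu)$, and set
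\[
H:=L^2(\mu),\qquad V:=\{g\in H\cap H^1_{\rm loc}(\Omega):|\nabla g|\in H\}.
\]
Since $\pi$ is bounded above and away from zero on bounded sets, $V$ is dense in $H$ and complete for the norm $(\|g\|_2^2+\|\nabla g\|_2^2)^{1/2}$. In Case~I, $V=H^1(\Omega)$.

Call a measurable function $c$ a \emph{mobility} if $0<\inf c\le\sup c<\infty$. For a mobility $c$, the form $\int c\,\nabla g\cdot\nabla h\md\mu$ with domain $V$ is therefore closed. Every closed, densely defined, nonnegative symmetric form on a Hilbert space equals $\langle A^{1/2}g,A^{1/2}h\rangle$, with domain $D(A^{1/2})$, for a self-adjoint operator $A\ge0$~\cite[Theorem~1.3.1]{FOT}. Put $P^c_t:=e^{-tA}$. By the spectral theorem, for $f\in H$ the curve $u(t)=P_t^cf$ starts at $f$, belongs to $C([0,\infty);H)\cap C^1((0,\infty);V)$, and satisfies
\begin{equation}\label{EQ:Weak}
\int g\,\partial_tu\md\mu=-\int c\,\nabla u\cdot\nabla g\md\mu\qquad\text{for all }g\in V,\ t>0.
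\end{equation}

All our estimates come from choosing $g$ in~\eqref{EQ:Weak}. In space, we use the chain rule for Sobolev functions. In time, we use that $U\mapsto\int\Phi(U)\md\mu$ is $C^1$ on $H^k$, with derivative $\nabla\Phi(U)$, whenever $\Phi:\bbR^k\to\bbR$ has a Lipschitz gradient. This holds because the Taylor remainder of $\Phi$ is at most quadratic.

\begin{lemma}\label{LMMA:Markov}
The operators $P^c_t$ preserve constants, $\mu$-integrals and nonnegativity. They extend to contractions of $L^1(\mu)$ with the same properties, and $t\mapsto P_t^cf$ is continuous from $[0,\infty)$ to $L^1(\mu)$ for each $f\in L^1(\mu)$.
\end{lemma}
\begin{proof}
We have $A1=0$, and $g=1$ in~\eqref{EQ:Weak} shows that $\int u\md\mu$ is constant. The choice $g=\min\{u,0\}$ gives $\frac{d}{dt}\|g\|_2^2=-2\int c|\nabla g|^2\md\mu\le0$, so $f\ge0$ implies $u\ge0$. Hence $|P^c_tf|\le P^c_t|f|$ and $\|P^c_tf\|_1\le\|f\|_1$. The rest follows from the density of $H$ in $L^1(\mu)$.
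\end{proof}

Given a probability density $\rho_0$, we define
\begin{equation}\label{EQ:Solutions}
\rho(t):=\pi\,P_t^{a}(\rho_0/\pi),\qquad \rho_\delta(t):=\pi\,P_t^{a_\delta}(\rho_0/\pi).
\end{equation}
In~\cite{ERY}, $\rho_\delta$ denotes a \emph{classical solution} of~\eqref{EQ:FP Regularized}, that is, a solution which is smooth on $[0,T]\times\overline\Omega$ and is a probability density at each time. A standard cutoff argument shows that the two meanings agree.

\begin{lemma}\label{LMMA:Classical}
Any classical solution of~\eqref{EQ:FP Regularized} with initial datum $\rho_0$ equals the function $\rho_\delta$ in~\eqref{EQ:Solutions}.
\end{lemma}
\begin{proof}
Write the classical solution as $\pi v$, and let $c=a_\delta$ and $f=\rho_0/\pi$. By Green's formula, $v$ satisfies~\eqref{EQ:Weak} for all $g\in V$ of bounded support. Set
\[
u:=P_t^c\min\{f,n\},\qquad w:=(u-v)_+,\qquad \zeta_R(\bx):=\min\{1,(2-|\bx|/R)_+\}.
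\]
Then $0\le w\le n$ and $w(0)=0$. Subtracting the equations for $u$ and $v$, with $g=\zeta_R^2w$, gives
\[
\frac12\frac{d}{dt}\|\zeta_Rw\|_2^2=\int c\,\big(w^2|\nabla\zeta_R|^2-|\nabla(\zeta_Rw)|^2\big)\md\mu\le\frac{n^2\sup c}{R^2}.
\]
Integrating in time and letting $R\to\infty$, we get $w=0$. Letting $n\to\infty$, we get $P_t^cf\le v(t)$. Both sides have $\mu$-integral $1$, so they are equal.
\end{proof}

\section{Hellinger estimate, sharp-interface limit, and exponential convergence}
\label{SEC:Main}

We first compare the flows of two arbitrary mobilities, and then specialize to $a$ and $a_\delta$.

\subsection{Entropy dissipation and comparison of mobilities}

For $0\le f\in L^1(\mu)$, let
\[
\Ent(f):=\int f\log f\md\mu-\|f\|_1\log\|f\|_1\in[0,\infty],
\]
so that $\KL(\sigma\|\pi)=\Ent(\sigma/\pi)$ for a probability density $\sigma$. By Fatou's lemma and the bound $r\log r\ge-1/e$, the functional $\Ent$ is lower semicontinuous on $L^1(\mu)$.

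Call $f$ \emph{tame} if $1/n\le f\le n$ for some $n$. By Lemma~\ref{LMMA:Markov}, $P_t^cf$ then obeys the same bounds, so both chain rules apply to the logarithms and square roots below. If $f\ge0$ has finite entropy, dominated convergence and the $L^1$ contraction show that the tame functions $f_n:=\min\{\max\{f,1/n\},n\}$ satisfy
\begin{equation}\label{EQ:Truncation}
\Ent(f_n)\to\Ent(f),\qquad \sup_{t\ge0}\|P_t^cf_n-P_t^cf\|_1\le\|f_n-f\|_1\to0.
\end{equation}
For tame $f$ and $u=P_t^cf$, the choice $g=1+\log u$ in~\eqref{EQ:Weak} gives the dissipation identity
\begin{equation}\label{EQ:Dissipation}
-\frac{d}{dt}\Ent(u)=\int c\,u\,|\nabla\log u|^2\md\mu .
\end{equation}

The next lemma takes the place of the compactness argument.

\begin{lemma}\label{LMMA:Hellinger}
Let $c$ and $\tilde c$ be mobilities with $|\log(c/\tilde c)|\le\theta$, and let $f\ge0$ have finite entropy. Then, for all $t\ge0$,
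\[
\|P_t^cf-P_t^{\tilde c}f\|_1^2\le8\sinh^2(\theta/4)\,\|f\|_1\,\Ent(f).
\]
\end{lemma}
\begin{proof}
By~\eqref{EQ:Truncation}, we may assume that $f$ is tame. Put
\[
u=P_t^cf,\qquad v=P_t^{\tilde c}f,\qquad p=\nabla\log u,\qquad q=\nabla\log v,\qquad \kappa=\sinh^2(\theta/4).
\]
Test the equation for $u$ with $1-\sqrt{v/u}$, whose gradient is $\frac12\sqrt{v/u}\,(p-q)$. Test the equation for $v$ with $1-\sqrt{u/v}$, and add. The result is
\[
\frac{d}{dt}\|\sqrt u-\sqrt v\|_2^2=-\frac12\int\sqrt{uv}\,(cp-\tilde cq)\cdot(p-q)\md\mu.
\]
Since $(\sqrt c-\sqrt{\tilde c})^2=4\sqrt{c\tilde c}\,\sinh^2\big(\frac14\log(c/\tilde c)\big)$, we have
\[
(cp-\tilde cq)\cdot(p-q)=\big|\sqrt c\,p-\sqrt{\tilde c}\,q\big|^2-\big(\sqrt c-\sqrt{\tilde c}\big)^2\,p\cdot q\ \ge\ -4\kappa\sqrt{c\tilde c}\,|p||q|.
\]
Therefore, by $2xy\le x^2+y^2$ and~\eqref{EQ:Dissipation},
\[
\frac{d}{dt}\|\sqrt u-\sqrt v\|_2^2\le\kappa\int\big(c\,u|p|^2+\tilde c\,v|q|^2\big)\md\mu=-\kappa\,\frac{d}{dt}\big(\Ent(u)+\Ent(v)\big).
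\]
As $u(0)=v(0)=f$ and $\Ent\ge0$, integration gives $\|\sqrt u-\sqrt v\|_2^2\le2\kappa\,\Ent(f)$. Finally, by the Cauchy--Schwarz inequality,
\[
\|u-v\|_1^2\le\|\sqrt u+\sqrt v\|_2^2\,\|\sqrt u-\sqrt v\|_2^2\le4\|f\|_1\cdot2\kappa\,\Ent(f).\qedhere
\]
\end{proof}

\subsection{The sharp-interface limit}

\begin{theorem}\label{THM:Limit}
Assume {\rm(F)}. Let $\rho_0$ be a probability density with $\KL(\rho_0\|\pi)<\infty$, and let $\rho$ and $\rho_\delta$ be given by~\eqref{EQ:Solutions}. Then:
\begin{enumerate}
\item[(i)] $\rho\in C([0,\infty);L^1(\Omega))$, each $\rho(t)$ is a probability density, and $\rho(0)=\rho_0$;
\item[(ii)] for $0<\delta\le1$,
\[
\sup_{t\ge0}\|\rho_\delta(t)-\rho(t)\|_{L^1(\Omega)}\le\sinh\Big(\frac{L\delta}{4\eps}\Big)\sqrt{8\,\KL(\rho_0\|\pi)};
\]
\item[(iii)] $\rho$ is a distributional solution of the hybrid problem for every $T>0$.
\end{enumerate}
\end{theorem}
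\begin{proof}
Part (i) is Lemma~\ref{LMMA:Markov}. Part (ii) is Lemma~\ref{LMMA:Hellinger} with $f=\rho_0/\pi$ and $\theta=L\delta/\eps$, as allowed by Lemma~\ref{LMMA:Coeff}(i).

For (iii), let $\varphi$ be a test function and $u=P_t^af_n$. By Lemma~\ref{LMMA:Coeff}(ii), the field $a\pi\nabla\varphi$ is Lipschitz, with divergence $\pi(a\Delta\varphi+b\cdot\nabla\varphi)$. It is tangent to $\partial\Omega$ in Case~I and compactly supported in Case~II. Hence~\eqref{EQ:Weak} and one integration by parts give
\[
\frac{d}{dt}\int u\varphi\md\mu=\int\big(u\,\partial_t\varphi-a\nabla u\cdot\nabla\varphi\big)\md\mu=\int u\,\big(\partial_t\varphi+a\Delta\varphi+b\cdot\nabla\varphi\big)\md\mu.
\]
Integrate over $(0,T)$ and let $n\to\infty$. The last bracket is bounded, so~\eqref{EQ:Truncation} yields~\eqref{EQ:Distributional}.
\end{proof}

By (ii) and Lemma~\ref{LMMA:Classical}, every subsequential limit of the classical regularized solutions equals $\rho$. By (i), $\rho$ is its own weakly continuous representative. Thus $\rho$ is exactly the solution to which the main theorem of~\cite{ERY} refers. The convergence and time-continuity statements proved there also follow from (i) and (ii).

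\subsection{Exponential rate of convergence}

As in~\cite{ERY}, we now assume that, for some $\lsi>0$ and all smooth probability densities $\sigma$,
\begin{equation}\label{EQ:LSI}
\KL(\sigma\|\pi)\le\frac1{2\lsi}\int_\Omega\sigma\,\Big|\nabla\log\frac\sigma\pi\Big|^2\md\bx.
\end{equation}
We use this inequality in its usual homogeneous form,
\begin{equation}\label{EQ:LSI V}
\Ent(g^2)\le\frac2{\lsi}\|\nabla g\|_2^2\qquad\text{for all }g\in V.
\end{equation}
Indeed, if $g=h/\sqrt\pi\neq0$ with $h\in C_c^\infty(\bbR^d)$, then~\eqref{EQ:LSI V} is~\eqref{EQ:LSI} for $\sigma=h^2/\|g\|_2^2$. These $g$ are dense in $V$: the cutoffs $\zeta_R$ reduce the claim to functions of bounded support, and on a bounded set multiplication by $\sqrt\pi$ is an isomorphism of $H^1$. Lower semicontinuity of $\Ent$ then gives~\eqref{EQ:LSI V} on all of $V$.

\begin{theorem}\label{THM:Main}
Assume {\rm(F)} and~\eqref{EQ:LSI}, and let $\rho_0$ be a probability density with $\KL(\rho_0\|\pi)<\infty$. Then the solution $\rho=\lim_{\delta\to0}\rho_\delta$ of the hybrid problem given by Theorem~\ref{THM:Limit} satisfies
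\[
\KL(\rho(t)\|\pi)\le e^{-2a_{\min}\lsi t}\,\KL(\rho_0\|\pi)\qquad\text{for every }t\ge0.
\]
\end{theorem}
\begin{proof}
Let $f=\rho_0/\pi$ and $u=P_t^af_n$. By~\eqref{EQ:Dissipation} and by~\eqref{EQ:LSI V} with $g=\sqrt u$,
\[
-\frac{d}{dt}\Ent(u)\ge4a_{\min}\|\nabla\sqrt u\|_2^2\ge2a_{\min}\lsi\,\Ent(u).
\]
Hence $\Ent(P_t^af_n)\le e^{-2a_{\min}\lsi t}\,\Ent(f_n)$. Let $n\to\infty$, using~\eqref{EQ:Truncation} and lower semicontinuity.
\end{proof}

\begin{remark}\label{REM:Whole Space}
In Case~II, the hypotheses of~\cite{ERY} include both $|\nabla F|\le M$ and $\int e^{\alpha|\bx|^2}\pi\md\bx<\infty$ for some $M,\alpha>0$. These cannot hold together, because the first gives $\pi(\bx)\ge\pi(0)e^{-M|\bx|/\eps}$. Our proof uses neither of them. It applies, for example, to any $C^1$ potential on $\bbR^d$ that is a bounded perturbation of a smooth uniformly convex one. For such a potential $\Gamma$ is bounded, and~\eqref{EQ:LSI} holds by~\cite{BE,HS}.
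\end{remark}

\begin{remark}
The continuity of $\rho$ across the interface, a further result of~\cite{ERY}, was not needed above but is easily recovered. Suppose that $\rho_0/\pi\in H$, as is true for the data of~\cite{ERY} in Case~I. Taking $g=u$ in~\eqref{EQ:Weak} shows that $u=\rho/\pi\in L^2((0,T);V)$. Hence $\rho=\pi u$ and $a\rho=(a\pi)u$ belong to $L^2((0,T);H^1(K))$ for every bounded open $K\subseteq\Omega$. If $\Gamma$ is $C^1$, their one-sided traces on $\Gamma$ therefore agree for a.e.\ $t$.
\end{remark}

\section{Concluding remarks}
\label{SEC:Concl}

The drift of the hybrid dynamics jumps across $\Gamma$, and in general $b_\delta$ does not converge uniformly to $b$. In the equation for $\rho/\pi$, however, only the mobility appears, and it does converge uniformly. The Hellinger distance turns this into convergence of solutions because its derivative carries the symmetric weight $\sqrt{uv}$, which splits into the two entropy dissipations. The relative entropy of $u$ with respect to $v$ would instead produce $\int u|\nabla\log v|^2\md\mu$, which is not one of the dissipations.

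We have not tried to improve the exponent $2a_{\min}\lsi$, and we have not revisited the separate analysis of mean exit times in~\cite{ERY}. Since the bound of Lemma~\ref{LMMA:Hellinger} involves neither $a_{\min}$ nor $\lsi$, a natural question is whether a similar estimate can control the error of time discretizations of the hybrid sampler.

\end{document}
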